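# The Price of Balancing Evaluations in Decomposition-Based Black-Box Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for partially separable black-box problems evaluate each of $K$ blocks separately, and Fasiku and Tang measure their cost by the number of evaluations of the busiest block. We compare this *load* with the smallest load of any set of evaluations that certifies $\epsilon$-optimality for the given instance. We construct smooth instances, with tolerances that shrink with $K$, on which every algorithm, randomized or not, needs $\Omega(\log K)$ times that load merely to find an $\epsilon$-optimal point. For deterministic algorithms, one coupling variable suffices. Algorithms that evaluate all blocks in *lockstep* lose a factor $\Omega(K)$, even with randomization and one coupling variable. Both bounds are tight, uniformly in $\epsilon$ and in the overlap pattern, under three conditions: the blocks have bounded dimension, the supplied smoothness constants are at least nine times the true ones, and each block has a private variable whose bounds are not binding. The hard instances satisfy these conditions.

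## 1 Introduction

### 1.1 Background

When an expensive objective is a sum of simulations that share only some inputs, each simulation can be run on its own. Fasiku and Tang [1] exploit this in a two-level branch-and-bound method that branches on the shared variables and samples every block within each node. They prove convergence under validity and consistency assumptions and report large savings over a monolithic method. Their measure of sampling effort, #Fev, is the largest number of evaluations of any one block. We call it the *load* and ask how small it can be made.

A proof of global optimality may leave one block poorly resolved in a region, provided that the others are well resolved there. The best proof uses this freedom to spare the blocks that are busy elsewhere. An algorithm, however, may learn which blocks these are only after spending the evaluations. We determine the resulting loss.

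### 1.2 Problem Description

We minimize
$$f(x)=\sum_{k=1}^K f_k(s_k,x_k),\qquad K\ge2,$$
over a unit cube and write $f^\star$ for the minimum. Here $s_k$ is a subvector of the *coupling* variables $s$, and the *private* variables $x_k$ occur only in block $k$. The argument $z_k=(s_k,x_k)$ ranges over a unit cube $Z_k$ of dimension at most $d$.

An algorithm knows this structure, a tolerance $\epsilon>0$, and constants $L_k>0$. An instance is *admissible* if each $\nabla f_k$ is $L_k$-Lipschitz. A query returns one value of one block. The algorithm *succeeds* if it stops with an $\epsilon$-optimal point at which it has queried every block. The last requirement adds at most one to the load.

A *certificate* for $f$ consists of a point $\hat x$ and finite sets $P_k\subset Z_k$ with $\hat z_k\in P_k$, such that
$$g(\hat x)\le\min g+\epsilon$$
for every admissible $g$ with $g_k=f_k$ on $P_k$ for all $k$. Let $\mathrm{OPT}$ be the least value of $\max_k|P_k|$ over all certificates. This is the least load on $f$ of any deterministic algorithm that succeeds on all admissible instances, including algorithms tailored to $f$.

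**Assumption 1 (Regularity).** For every block $k$:

- (a) $\nabla f_k$ is $(L_k/9)$-Lipschitz;
- (b) some private coordinate $\xi$ satisfies $\partial_\xi f_k\le0$ wherever $\xi=0$ and $\partial_\xi f_k\ge0$ wherever $\xi=1$.

We call such instances *regular*. After rescaling, condition (b) holds for the benchmarks ARWHEAD, LIARWHD and NONDIA of [1]. The *ratio* of an algorithm is the supremum, over regular instances and tolerances, of its expected load divided by $\mathrm{OPT}$.

A *lockstep* algorithm works in rounds and queries every block once per round. On problems with one coupling variable and one private variable per block, the method of [1] samples all blocks equally at each node. Apart from its optional local search, it is then a lockstep algorithm.

### 1.3 Relevant Literature

For a single Lipschitz function, algorithms can match the best certificate up to a constant. Hansen, Jaumard and Lu [2] showed this for Piyavskii's method in one dimension. Bachoc, Cesari and Gerchinovitz [3] treated every fixed dimension up to a factor $\log(1/\epsilon)$, and Zhao [4] recently removed that factor. The lower bounds of [3, 4] also require a margin in the supplied constant, and we use their device of hiding a perturbation between queries. We know of no earlier comparison between the load of a sum and its best certificate.

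Comparison with the best query set is also standard in optimization under explorable uncertainty. For finding a cheapest set, the best deterministic ratio for the total number of queries is the largest set size [5]. Parallel rounds have been studied with processors that may make any query [6].

From online load balancing we borrow two ideas. One is the repeated shrinking of the set of eligible machines, due to Azar, Naor and Rom [7]. The other is a potential given by a sum of powers of the loads [8, 9]. The online lower bounds do not transfer directly, because there the adversary dictates the order of the work. An optimizer may query anywhere at any time, so the function itself must enforce an order.

For this we use chains of hidden pieces, in the spirit of Nemirovski [10], and store information at an address that must first be computed, as in cheat sheets [11]. Encoding the address with a Reed–Solomon code [12] lets the certificate skip work that a randomized algorithm cannot skip.

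### 1.4 Summary of Contributions

**1. A logarithmic lower bound.** Every algorithm that succeeds with probability at least $2/3$ has ratio $\Omega(\log K)$, already for $d=3$ (Theorem 3). For deterministic algorithms this holds with one coupling variable and one private variable per block, the structure of all four CUTEst benchmarks in [1] (Theorem 1).

**2. A linear lower bound for lockstep sampling.** With that same structure, randomized lockstep algorithms have ratio $\Omega(K)$ (Theorem 2). No choice of underestimator or branching rule avoids this loss.

**3. Matching upper bounds.** For fixed $d$ and every overlap pattern, a deterministic algorithm has ratio $O(\log K)$, and a lockstep variant has ratio $O(K)$ (Theorem 4).

Section 2 relates certificates to dyadic cells, and Section 3 gives the algorithm. Section 4 proves the four theorems, and Section 5 states what remains open. The lemmas are proved in Appendix A. Implied constants are absolute unless a subscript shows a dependence.

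## 2 Preliminaries

### 2.1 Splits and Critical Cells

A *cell* of block $k$ is a closed dyadic subcube $C\subseteq Z_k$. If its side is $h$, put $w(C)=dL_kh^2/8$. Let $\Pi_C$ denote multilinear interpolation at the vertices of $C$. Every admissible block function satisfies
$$|g_k-\Pi_Cg_k|\le w(C)\quad\text{on }C.\tag{1}$$
Indeed, $\Pi_Cg_k(z)=\mathbb E\,g_k(V)$ for a random vertex $V$ with mean $z$ and $\mathbb E\|V-z\|^2\le dh^2/4$, so (1) follows from Taylor's inequality at $z$.

A *split* is a tuple $b=(b_k)$ of real functions, not necessarily continuous, such that everywhere
$$b_k(s_k)\le f_k(s_k,x_k),\qquad \sum_k b_k(s_k)\ge f^\star-\epsilon .$$
It is *exact* if the sum is at least $f^\star$. For example, $b_k=\min_{x_k}f_k$ is an exact split.

A cell $C$ of block $k$ is *critical* if $8w(C)>\epsilon/K$ and it contains a *witness*, meaning a point where $f_k-b_k<8w(C)$. Let $\nu(b)<\infty$ be the largest number of critical cells in one block.

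**Proposition 1 (Certificates from splits).** *For an admissible instance and an exact split $b$, we have $\mathrm{OPT}\le3^d(1+\nu(b))$.*

*Proof.* Start from $Z_k$ and subdivide critical cells until no leaf is critical. Let $P_k$ contain the vertices of all leaves and the projection of a global minimizer $\hat x$. Then $|P_k|\le2^d+3^d\nu(b)+1$.

Let $g$ be admissible and agree with these data. On a leaf $C$, (1) and noncriticality give $g_k\ge f_k-2w(C)\ge b_k-\epsilon/(4K)$. Hence $\min g\ge f^\star-\epsilon/4=g(\hat x)-\epsilon/4$. ∎

**Lemma 1 (Splits from certificates).** *Every regular instance has a split with $\nu(b)=O_d(\mathrm{OPT})$.*

### 2.2 Conventions for the Lower Bounds

For an interval $J=[u,u+|J|]$, let $\phi_J(t)=\sin^2(\pi(t-u)/|J|)$ on $J$ and $\phi_J=0$ elsewhere. This function is $C^1$, with $|\phi_J'|\le\pi/|J|$ and, piecewise, $|\phi_J''|\le2\pi^2/|J|^2$. Moreover,
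$$|J|^2(1-\phi_J(t))\ge\min\{|J|,\,|t-\operatorname{mid}J|\}^2.\tag{2}$$

All hard instances have $L_k=1$ and carry the factor $c=10^{-3}$. In each construction, direct differentiation bounds the absolute row sums of the block Hessians by $100c<1/9$. The derivative in each private variable vanishes at $0$ and is nonnegative at $1$. The instances are therefore regular. Each block equals a known function outside a few open rectangles, called *needles*.

We use Yao's averaging argument in the following form.

**(Y)** Suppose that every deterministic algorithm with load at most $B$ succeeds on a random instance with probability below $1/3$. Then a randomized algorithm that succeeds with probability at least $2/3$ on each instance has expected load above $B/3$ on some instance.

Otherwise we could stop the algorithm before its load exceeds $B$, lose at most $1/3$ in success probability, and fix its coins. The same argument applies within the lockstep class. We extend algorithms to arbitrary sequences of answers, still with load at most $B$.

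## 3 Proposed Algorithm

Each block keeps its own partition into cells, called *leaves*. As in Piyavskii's method, the algorithm inspects a minimizer of the current lower bound. It shares the effort among the leaves containing that point, favoring large errors and lightly loaded blocks.

**Algorithm 1 (Load-balanced refinement with exponent $q\ge1$).** Initially $Z_k$ is the only leaf of block $k$. Query its vertices, give it credit $0$, and set a counter $N_k=1$. Then repeat the following steps.

1. **Lower bounding.** Minimize $\sum_k[\Pi_{C_k}f_k(z_k)-w(C_k)]$ over all points $x$ and leaves $C_k\ni z_k$. Let $\mathrm{LB}$ be the minimum. Fix a minimizer and put $\bar w=\sum_kw(C_k)$.
2. **Termination.** If $2\bar w\le\epsilon$, query every block at $x$ and return $x$.
3. **Crediting.** Raise all counters continuously so that $N_k^q$ grows at rate $w(C_k)$. Add the growth of $N_k$ to the credit of $C_k$. Stop as soon as some credit reaches $1$.
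4. **Branching.** Replace each leaf of credit $1$ by its dyadic children. Query their vertices and give them credit $0$.

We count only evaluations, and Step 1 may be computationally hard for general overlaps. With one coupling variable and fixed $d$, it takes time polynomial in the number of leaves. By multilinearity, it suffices to try each leaf endpoint as the value of $s$ and minimize block by block.

## 4 Theoretical Analysis

### 4.1 Lower Bounds with One Coupling Variable

Let $m\le K$, $M=(2K)^4$ and $I_1=[0,1]$. For $i=1,\dots,m$, cut $I_i$ into $M$ equal *columns*, choose one, and let $I_{i+1}$ be its middle third. The columns of $I_i$ have width $h_i=3(3M)^{-i}$. Define
$$\beta_i(s)=\cos^2\!\Big(\frac\pi2\min\Big\{1,\frac{3\operatorname{dist}(s,I_{i+1})}{h_i}\Big\}\Big).$$
This function equals $1$ on $I_{i+1}$ and vanishes outside the chosen column.

Block $k$ has a start level $\alpha_k$ and an end level $e_k$, with $1\le\alpha_k\le e_k\le m$. Cut $[0,Mh_{\alpha_k}]$ into $M$ equal *wells* and choose one of them, $J_k$. Set
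$$\psi_k(x)=(x-Mh_{\alpha_k})_+^2+h_{\alpha_k}^2\Big(1-\sum_{\text{wells }J}\phi_J(x)\Big),$$
$$f_k(s,x)=c\,\psi_k(x)-c\,h_{e_k}^2\,\beta_{e_k}(s)\,\phi_{J_k}(x),\qquad \epsilon=ch_m^2/2.\tag{3}$$

We call these instances *nested*. The needle of block $k$ is the interior of the product of the chosen column of level $e_k$ with $J_k$.

Outside its needle, $f_k=c\psi_k\ge0$. For every $s\in I_{m+1}$, each block attains its minimum $-ch_{e_k}^2$. Hence an $\epsilon$-optimal point lies in every needle, and a successful algorithm queries every needle.

Put $D_i=\{k:e_k=i\}$. Missing the chosen column of level $i$ costs $c|D_i|h_i^2$. The next lemma lets a certificate share this slack unevenly among the blocks.

**Lemma 2 (Certificates for nested instances).** *Suppose that numbers $\mu_{ik}\ge1/(2K)$ satisfy $\sum_k\mu_{ik}\le|D_i|$ for all $i\le m$. Then*
$$\mathrm{OPT}=O\Big(M^2+M^2\max_k\sum_{i=\alpha_k}^{e_k}\mu_{ik}^{-1/2}\Big).$$

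**Theorem 1 (Deterministic algorithms).** *Let $K=4^R$ with $R\ge1$, and let $m=2R$. There is a family of nested instances with $\mathrm{OPT}=O(M^2)$ such that every deterministic algorithm that succeeds on the whole family has load at least $RM^2/4$ on some member.*

*Proof.* Write $A_i=\{k:e_k\ge i\}$. The family consists of the nested instances with all $\alpha_k=1$ and with $|D_i|\ge|A_i|/4>0$ for all $i\le m$.

*Certificates.* Put $\mu_{ik}=\frac1{2K}+\frac1{80}(6/5)^{e_k-i}$ for $k\in A_i$, and $\mu_{ik}=\frac1{2K}$ otherwise. Since $|A_{i+j}|\le(3/4)^j|A_i|$,
$$\sum_k\mu_{ik}\le\frac12+\frac{|A_i|}{80}\sum_{j\ge0}(9/10)^j\le\frac12+\frac{|D_i|}2\le|D_i|.$$
The sum in Lemma 2 is bounded by a convergent geometric series, so $\mathrm{OPT}=O(M^2)$.

*Adversary.* Initially all blocks are *active*. Queries to an active block are answered by $c\psi_k$. To *retire* a block, the adversary gives it a needle containing none of its earlier queries and thereafter answers by (3).

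There are $R$ phases, each of which fixes two levels $i$ and $i+1$. Let $a\ge4$ be the number of active blocks when a phase begins. We maintain the invariant that at this time at most $K$ earlier queries to active blocks have $s\in I_i$. The phase has three steps.

1. Wait for $aM^2/4$ further queries to active blocks. Let $A'$ consist of the $a/4$ active blocks with the most queries so far.
2. At most $aM^2/2$ queries to active blocks have $s\in I_i$. Choose a column whose interior contains at most $aM/2$ of them. At most $a/2$ active blocks have $M$ or more queries there, and every other active block has a well available for a needle. Retire $a/4$ blocks that have an available well and lie outside $A'$, with $e_k=i$.
3. Choose a column of $I_{i+1}$ whose interior contains at most $a/2$ of those queries. Since $a/2<M$, every active block has an available well there. Retire all remaining active blocks outside $A'$, with $e_k=i+1$. In the last phase, retire $A'$ in the same way.

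Step 3 restores the invariant. The resulting instance belongs to the family and agrees with all answers.

Suppose that some waiting period never ends. The adversary can then make all remaining choices using the finitely many queries ever made to active blocks. The remaining needles are never queried, so the algorithm does not succeed.

Thus all $R$ waiting periods end. Each raises the average number of queries per active block by $M^2/4$, and passing to $A'$ does not lower this average. ∎

**Theorem 2 (Lockstep algorithms).** *Let $K\ge2$ and $m=K$. The nested instances with $\alpha_k=e_k=k$ have $\mathrm{OPT}=O(M^2)$. A lockstep algorithm that succeeds on each with probability at least $2/3$ has expected load at least $(K-1)M^2/48$ on one of them.*

*Proof.* For the first claim, apply Lemma 2 with $\mu_{kk}=1/2$ and all other $\mu_{ik}=1/(2K)$.

Choose all columns and wells independently and uniformly. Fix a deterministic algorithm with at most $B=(K-1)M^2/16$ rounds. Consider an auxiliary run with stages $j=1,\dots,K-1$. In stage $j$, queries are answered as if only needles $1,\dots,j$ were present. The stage ends after its first round with a query in needle $j$, or after $M^2$ rounds if that is earlier.

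Condition on the columns and wells of levels below $j$. They determine the run before stage $j$. They also determine a list of at most $M^2$ rounds that the algorithm follows until the stage ends.

Each round of this list hits needle $j$ with probability at most $M^{-2}$. The stage is therefore *short*, meaning that it ends within $M^2/8$ rounds, with probability at most $1/8$. A listed query lies in a later needle with probability at most $M^{-3}$, because two columns and a well must be correct. Over all stages, such a premature hit has probability at most $K^2/M\le1/64$.

Without a premature hit, the auxiliary and true runs agree throughout these stages. Success requires a query in needle $K$, so all $K-1$ stages must end. By the choice of $B$, at least half of them must be short. Markov's inequality bounds the probability of this by $1/4$. The success probability is thus at most $1/4+1/64<1/3$, and (Y) applies. ∎

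### 4.2 Lower Bound for Randomized Algorithms

The adversary of Theorem 1 reacts to the queries. Against a fixed nested instance, a randomized algorithm could locate the chosen column by sampling a few blocks. We now hide each level behind a codeword that cannot be recovered from a small fraction of the blocks.

**Labels and configurations.** Let $m\ge2$, $n=2^{m+4}$ and $a_i=2^{1-i}n$, so that $a_m=32$. Identify $\{1,\dots,n\}$ with the field $\mathbb F$ of order $n$. Cut this set into consecutive groups of size $a_i$, and let $A_i(\kappa)$ be the group containing $\kappa$. Put
$$e_k(\kappa)=\max\{i\le m:k\in A_i(\kappa)\}.$$

A *configuration* is a tuple $\omega=(\kappa,p_1,\dots,p_m)$, where $\kappa\in\mathbb F$ and $p_i$ is a polynomial over $\mathbb F$ of degree less than $a_i/4$. A *label* $\ell$ of level $i(\ell)=i$ is a tuple $(p_1,\dots,p_{i-1},v)$ with $v\in\mathbb F$. Write
$$\ell_{ki}(\omega)=(p_1,\dots,p_{i-1},p_i(k)),\qquad \ell_k(\omega)=\ell_{k,e_k(\kappa)}(\omega).$$

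Choose disjoint intervals $U_\omega\subset[0,1]$ for the configurations and disjoint intervals $Y_\ell\subset[0,1]$ for the labels. All have the same length $\eta$, which depends only on $n$. For a large integer $W$, put
$$\rho_i=\eta W^{-i},\qquad\delta_i=c\rho_i^2,\qquad\epsilon=\delta_m,\qquad T=nW.$$

**The instances.** The hidden data are a configuration $\omega^*$ and numbers $r_{ki}\in\{1,\dots,W\}$ for $k\le n$ and $i\le m$. Write $A_i^*=A_i(\kappa^*)$ and $e_k^*=e_k(\kappa^*)$. Cut $[0,\rho_{i-1}]$ into $W$ equal *slots*, and let $J_{ki}$ be slot number $r_{ki}$.

There are $K=2n$ blocks, with coupling variables $t,y_1,\dots,y_n$. The $n$ *link blocks* do not depend on the hidden data:
$$g_k(t,y_k,x_k')=c\,x_k'^2+c\eta^2\Big[1-\sum_\omega\phi_{U_\omega}(t)\,\phi_{Y_{\ell_k(\omega)}}(y_k)\Big].$$
The $n$ *search blocks* are
$$\begin{aligned}f_k(y_k,x_k)={}&c\eta^2\Big[1-\sum_\ell\phi_{Y_\ell}(y_k)\big(1-(x_k-\rho_{i(\ell)-1})_+^2\big)\Big]\\&-\sum_{i\le e_k^*}\delta_i\,\phi_{Y_{\ell_{ki}(\omega^*)}}(y_k)\,\phi_{J_{ki}}(x_k).\end{aligned}$$
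Thus each search block in $A_i^*$ has one needle of level $i$, the interior of $Y_{\ell_{ki}(\omega^*)}\times J_{ki}$.

**Lemma 3 (Certificates for coded instances).** *If $W$ is large enough in terms of $n$, each of these instances has $\mathrm{OPT}=O(T)$. Moreover, at every $\epsilon$-optimal point, the argument of some search block lies in a needle of level $m$.*

**Theorem 3 (Randomized algorithms).** *Let $K=2^{m+5}$ with $m\ge2$, and take $W$ as in Lemma 3. An algorithm that succeeds on each of these instances with probability at least $2/3$ has expected load at least*
$$(m-1)T/768=\Omega(\log K)\cdot\mathrm{OPT}$$
*on one of them.*

*Proof.* Choose all hidden data independently and uniformly. Fix a deterministic algorithm with load at most $B=(m-1)T/256$, and suppose that it succeeds with probability at least $1/3$. The answer to a query is determined by its location and by whether it lies in a needle.

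Consider an auxiliary run with stages $i=1,\dots,m-1$. In stage $i$, queries are answered as if only needles of level at most $i$ were present. The stage ends after $H_i=a_iT/32$ of its queries have gone to search blocks in $A_i^*$. Let $E_i$ be the event that a query of stage $i$ lies in a needle of level above $i$. Such a query must go to $A_i^*$.

*Premature hits are unlikely.* Put $\sigma=a_i/4$ and $H=H_i$. Condition on $A_i^*$ and on the polynomials and slots of levels below $i$. These determine the run before stage $i$.

Number the queries of stage $i$ to $A_i^*$ consecutively. Call one a *discovery* if it is the first in this stage to lie in the level-$i$ needle of its block. The discovery times before $\tau$ determine all earlier answers, and hence the first $\tau$ numbered queries.

The values of $p_i^*$ at any $\sigma$ distinct points are independent and uniform. Prescribing the first $\sigma$ discovery times prescribes $(p_i^*(k),r_{ki})$ for $\sigma$ distinct blocks. The probability of at least $\sigma$ discoveries is therefore at most
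$$\binom H\sigma T^{-\sigma}\le2^{-\sigma}\exp(2H/T).$$

Now fix $\tau\le H$ and a set of $j<\sigma$ earlier times. Suppose that these are exactly the discovery times before $\tau$, and that query $\tau$ lies in a needle of block $k$ and level $i'>i$. The label of that query prescribes both $p_i^*$ and $p_{i'}^*(k)$. The event also prescribes $r_{ki'}$ and $j$ slots of level $i$. Its probability is at most
$$n^{-\sigma}W^{-j}T^{-1}=n^{j-\sigma}T^{-j-1}\le2^{j-\sigma}T^{-j-1}.$$
Sum over $\tau$ and over the sets of times. Since $H/T=\sigma/8$,
$$\Pr(E_i)\le(1+H/T)\,2^{-\sigma}\exp(2H/T)\le2^{-\sigma}\exp(3\sigma/8)\le(3/4)^\sigma.$$
Over the stages, $\sigma$ takes the values $16,32,\dots$, so $\sum_i\Pr(E_i)<1/12$.

*One block is loaded in every stage.* If no $E_i$ occurs, the auxiliary and true runs agree throughout these stages. By Lemma 3, success requires a query in a needle of level $m$, so all stages must end. They therefore all end with probability at least $1/4$.

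The auxiliary run through stage $i$ depends on $\kappa^*$ only through $A_i^*$. Given that part of the run and $A_i^*$, the index $\kappa^*$ is uniform on $A_i^*$. Search block $\kappa^*$ thus receives at least $H_i/(4a_i)=T/128$ queries in stage $i$ in expectation. Summing over the stages gives $B\ge(m-1)T/128$, a contradiction. The result follows from (Y). ∎

Theorems 1 and 3 extend to all large $K$. Add blocks $cx^2$ in new private variables, which at most quadruples $K$. With $b_k=0$, each new block has $O(1)$ critical cells of each side, and the counts in Appendix A change only by constant factors.

### 4.3 Matching Upper Bounds

**Theorem 4 (Load of Algorithm 1).** *Algorithm 1 stops with a certificate on every admissible instance. On regular instances, the choice $q=\lceil\log_2K\rceil$ gives load $O_d(\log K)\cdot\mathrm{OPT}$. The choice $q=1$ gives a lockstep algorithm with load $O_d(K)\cdot\mathrm{OPT}$ on regular instances.*

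*Proof.* By (1), $\mathrm{LB}\le\min g$ for every admissible $g$ that agrees with the data, and $f(x)\le\mathrm{LB}+2\bar w$. Termination therefore yields a certificate.

Fix any split $b$. In a nonterminal iteration, $\epsilon<2\bar w$, so
$$\sum_k\big(f_k(z_k)-b_k(s_k)\big)\le f(x)-f^\star+\epsilon<4\bar w.$$
All summands are nonnegative. A noncritical leaf $C_k$ satisfies $8w(C_k)\le\epsilon/K$ or $8w(C_k)\le f_k(z_k)-b_k(s_k)$. Leaves of the first kind contribute less than $\bar w/4$ to $\bar w$, and those of the second kind less than $\bar w/2$. Critical leaves thus account for at least a quarter of the growth of $\sum_kN_k^q$.

Each cell receives credit at most $1$. Hence $N_k$ grows by at most $\nu(b)$ in total while $C_k$ is critical, and $N_k^q$ grows by at most $qN_k^{q-1}\nu(b)$ during those times. Since $N_k\ge1$, we have at every moment
$$\sum_kN_k^q\le K+4q\,\nu(b)\sum_kN_k^{q-1}\le(1+4q\,\nu(b))\sum_kN_k^{q-1}.$$
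Hölder's inequality gives
$$\Big(\sum_kN_k^q\Big)^{1/q}\le K^{1/q}\,(1+4q\,\nu(b)).\tag{4}$$

Block $k$ undergoes at most $N_k-1$ subdivisions and receives at most $3^dN_k$ queries. Each nonterminal iteration subdivides a leaf, so (4) implies termination.

For a regular instance, take $b$ from Lemma 1. If $q=\lceil\log_2K\rceil$, then $K^{1/q}\le2$, and (4) gives the first bound. If $q=1$, there are $O_d(K)\cdot\mathrm{OPT}$ queries in all. Make one of them per round and query the other blocks arbitrarily. ∎

## 5 Conclusion

For regular instances and fixed $d\ge3$, the best ratio between the load and that of the best certificate is $\Theta(\log K)$, with or without randomization. For lockstep algorithms it is $\Theta(K)$. Letting blocks refine at different times therefore improves the best possible guarantee by a factor of order $K/\log K$, and by no more.

Two questions remain. Theorem 3 uses $K/2+1$ coupling variables, and we have not determined the ratio of unrestricted randomized algorithms with only one. The hard instances also use small tolerances, $\epsilon=K^{-\Theta(\log K)}$ in Theorem 1 and smaller ones elsewhere, so the best ratio at moderate accuracy is open.

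## Appendix A: Proofs

### A.1 Proof of Lemma 1

Take an optimal certificate $(\hat x,(P_k))$ and define
$$b_k(s_k)=\min_{x_k}\Big[f_k(z_k)-\tfrac29L_k\operatorname{dist}(z_k,P_k)^2\Big].$$

*This is a split.* Clearly $b_k\le f_k$. For $r\ge0$, define
$$\theta_r(u)=\begin{cases}r^2/4-\|u\|^2/2,&\|u\|\le r/2,\\ (r-\|u\|)_+^2/2,&\|u\|>r/2.\end{cases}$$
Its gradient is $1$-Lipschitz. Given a point $x$, put $r_k=\operatorname{dist}(z_k,P_k)$ and $g_k=f_k-\frac89L_k\theta_{r_k}(\cdot-z_k)$. By Assumption 1(a), $g$ is admissible, and it agrees with $f$ on the certificate. Hence
$$\sum_k\big[f_k(z_k)-\tfrac29L_kr_k^2\big]=g(x)\ge f(\hat x)-\epsilon\ge f^\star-\epsilon.$$
Minimizing over the private variables proves the claim.

*A small critical cell has two separated samples nearby.* Fix $k$, and put $\lambda=L_k/9$ and $\varrho=\sqrt{(f_k-b_k)/(2\lambda)}$. By the definition of $b_k$, $\operatorname{dist}(z,P_k)\le\varrho(z)$ for all $z\in Z_k$.

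Let $u(\xi)\ge0$ be the restriction of $f_k-b_k$ to a line in the private direction of Assumption 1(b). On this line $b_k$ is constant, so $-\lambda(1-\xi)\le u'(\xi)\le\lambda\xi$. Thus $\xi-u'(\xi)/\lambda\in[0,1]$, and Taylor's inequality for this step gives $u'(\xi)^2\le2\lambda u(\xi)$. It follows that
$$u(\xi')\le\big(\sqrt{u(\xi)}+\sqrt{\lambda/2}\,|\xi'-\xi|\big)^2.$$
Hence $\varrho$ is $\frac12$-Lipschitz along the line.

Let $\Lambda=\sqrt{9d/2}>2$ and $j_0=\lceil\log_2(12\Lambda)\rceil$. Consider a critical cell of side $h=2^{-j}$ with $j\ge j_0$. Its witness $z$ satisfies $\varrho(z)<\Lambda h$. Since $6\Lambda h\le1/2$, the private line through $z$ contains a point $z'\in Z_k$ at distance $6\Lambda h$, and $\varrho(z')<4\Lambda h$. The points $p,p'\in P_k$ nearest to $z,z'$ are both within $10\Lambda h$ of $z$, and
$$2h<\|p-p'\|<11\Lambda h.$$

*Counting.* We use a standard argument with nested nets. Choose $V_0\subseteq V_1\subseteq\dots\subseteq P_k$, where $V_j$ is maximal among subsets with pairwise distances above $2^{-j}$.

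The points $p,p'$ have representatives in $V_j$ within distance $h$. These are distinct and less than $12\Lambda h\le2^{j_0-j}$ apart, so one of them lies in $V_j\setminus V_{j-j_0}$. Charge the cell to that point, which is within $11\Lambda h$ of it.

Each point is charged for at most $j_0$ values of $j$, and by $O_d(1)$ cells for each value. There are $O_d(1)$ cells with $j<j_0$. Block $k$ therefore has $O_d(|P_k|)$ critical cells. ∎

### A.2 Proof of Lemma 2

Define
$$b_k(s)=-ch_{e_k}^2\beta_{e_k}(s)-c\sum_{i=1}^m\mu_{ik}h_i^2(1-\beta_i(s)).$$
Then $\sum_kb_k\ge-c\sum_i|D_i|h_i^2=f^\star$, and
$$\frac{f_k-b_k}c=\psi_k(x)+h_{e_k}^2\beta_{e_k}(s)(1-\phi_{J_k}(x))+\sum_i\mu_{ik}h_i^2(1-\beta_i(s)).\tag{5}$$
Every term is nonnegative, so $b$ is an exact split.

A critical cell of side $h$ satisfies $h_m=O(\sqrt K\,h)$, so only $O(K\log M)$ sides occur. At its witness $(s,x)$, every term of (5) is $O(h^2)$.

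By (2) and the definition of $\psi_k$, the value $\psi_k(x)$ is at least half the squared distance from $x$ to the nearest well midpoint. Thus $x$ is within $O(h)$ of a midpoint, which leaves $O(M)$ choices for the $x$-interval of the cell.

If $s\in I_{m+1}$, there are $O(\sqrt K)$ choices for the $s$-interval. Otherwise $s\in I_i\setminus I_{i+1}$ for some $i\le m$. Since
$$h_i^2(1-\beta_i(s))\ge\min\{h_i,\operatorname{dist}(s,I_{i+1})\}^2,$$
either $s$ is within $O(\sqrt K\,h)$ of an endpoint of $I_{i+1}$, or
$$h_i/h=O(\mu_{ik}^{-1/2})=O(\sqrt K).\tag{6}$$
The first alternative gives $O(\sqrt K\,M)$ cells. Under (6), there are at most $Mh_i/h+2$ choices for the $s$-interval, and we distinguish three cases.

- **Case $\alpha_k\le i\le e_k$.** There are $O(M^2h_i/h+M)$ cells. Over the dyadic sides satisfying (6), the first term sums to $O(M^2\mu_{ik}^{-1/2})$.
- **Case $i<\alpha_k$.** All wells lie in $[0,h_i]$, which leaves $O(\sqrt K)$ choices for the $x$-interval. There are $O(KM)$ cells.
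- **Case $i>e_k$.** Here $\beta_{e_k}(s)=1$. If $x\in J_k$, there are $O(1)$ choices for the $x$-interval. Otherwise (5) gives $|I_i|\le h_{e_k}=O(h)$, which leaves $O(1)$ choices for the $s$-interval. There are $O(\sqrt K\,M)$ cells.

Apart from the main term in the first case, each pair $(i,h)$ contributes $O(KM)$ cells. These contributions total $O(K^3M\log M)=O(M^2)$. Proposition 1 completes the proof. ∎

### A.3 Proof of Lemma 3

Put $F=-\sum_k\delta_{e_k(\kappa)}$, which does not depend on $\kappa$. The objective equals $F$ when $t$, $y_k$ and $x_k$ are the midpoints of $U_{\omega^*}$, $Y_{\ell_k(\omega^*)}$ and $J_{k,e_k^*}$, and all $x_k'=0$.

*The split.* In search block $k$, classify each label $\ell$ of level $i$ and define $b_k$ on $Y_\ell$ as follows.

| Type | Condition | Value of $b_k$ |
|---|---|---|
| Marked | $\ell=\ell_{ki}(\omega^*)$ and $i\le e_k^*$ | $-\delta_i$ |
| Live | Unmarked, begins with $p_1^*,\dots,p_{i-1}^*$, and $i\le e_k^*+1$ | $-\delta_i(3/2)^{e_k^*-i}/20$ |
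| Dead | Any other label | $-\delta_{i-1}/20$ |

Outside the label intervals, put $b_k=0$. For link blocks, put $b_k'(t,y_k)=g_k(t,y_k,0)/2\ge0$. Each of these functions lies below its block. We show that their sum is at least $F$.

Say that the coupling variables *encode* $\omega$ if $t\in U_\omega$ and $y_k\in Y_{\ell_k(\omega)}$ for all $k$. If they encode no configuration, some $b_k'$ equals $c\eta^2/2$. Since $|b_k|=O_n(W^{-2})$, the whole sum is then nonnegative for large $W$.

Suppose that they encode $\omega$. If $(A_i(\kappa),p_i)=(A_i^*,p_i^*)$ for every $i$, all labels $\ell_k(\omega)$ are marked and $\sum_kb_k=F$. Otherwise let $i$ be the first level of disagreement, and put $A=A_i(\kappa)$. Blocks outside $A$ receive marked labels. At least $a_i/2$ blocks of $A$ receive labels of level $i$. There are two possibilities.

- If $A\ne A_i^*$, then $e_k^*=i-1$ throughout $A$, and none of these labels is marked.
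- If $A=A_i^*$, then $p_i\ne p_i^*$. The two polynomials agree at fewer than $a_i/4$ points, so fewer than $a_i/4$ of these labels are marked.

In both cases, at least $a_i/4$ labels of level $i$ are unmarked, all such labels are live, and all assigned labels of higher level are dead. Also,
$$\sum_{k\in A}(3/2)^{e_k^*-i}\le a_i\sum_{j\ge0}(3/4)^j=4a_i.$$
Therefore
$$\sum_kb_k-F\ge\frac{a_i\delta_i}4-\frac{4a_i\delta_i}{20}-\frac{a_i\delta_i}{20}=0.$$
Hence $f^\star=F$, and the split is exact.

*Near-optimal points.* Since $F+\epsilon<0$, an $\epsilon$-optimal point encodes some $\omega$. If it avoids all needles of level $m$, the $32$ search blocks in $A_m(\kappa)$ are nonnegative there. Every other search block is at least $-\delta_{e_k(\kappa)}$. The objective is then at least $F+32\delta_m>F+\epsilon$, a contradiction.

*Critical cells.* Only $O_n(\log W)$ sides $h$ occur. In a link block, $g_k-b_k'\ge g_k/2$. By (2), $g_k$ has finitely many zeros and grows at least quadratically away from them, independently of $W$. Such a block has $O_n(1)$ critical cells of each side.

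In a search block, a witness outside the label intervals forces $h=\Omega(\eta)$, which allows $O_n(1)$ cells. For a witness $(y,x)$ with $y\in Y_\ell$ and $i=i(\ell)$,
$$f_k-b_k\ge c\eta^2\max\{1-\phi_{Y_\ell}(y),\,(x-\rho_{i-1})_+^2\}.$$
Thus $y$ is within $O(h)$ of the midpoint of $Y_\ell$, and $x\le\rho_{i-1}+O_n(h)$. This allows $O(\rho_{i-1}/h)+O_n(1)$ cells of side $h$. It remains to sum the first term over the possible sides.

- A dead label forces $h=\Omega(\rho_{i-1})$, so the sum is $O(1)$.
- A live label forces $h=\Omega(\rho_i(3/2)^{(e_k^*-i)/2})$, so the sum is $O(W(2/3)^{(e_k^*-i)/2})$. Each level $i\le e_k^*+1$ has at most $n$ live labels. Together they contribute $O(nW)$.
- A marked label has $f_k-b_k\ge\delta_i(1-\phi_{J_{ki}}(x))$. By (2), either $h=\Omega(\rho_i)$, which gives the sum $O(W)$, or $x$ is within $O(h)$ of the midpoint of $J_{ki}$, which leaves $O(1)$ cells per side. There are at most $m\le n$ marked labels.

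Hence $\nu(b)=O(nW)+O_n(\log W)$, which is $O(T)$ for large $W$. Proposition 1 completes the proof. ∎
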